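# The Minimax Error Probability of Change Point Localization in Nonstationary Time Series: Block Voting, Uniform Rates and the Cost of Nonstationarity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the smallest worst-case probability that a change point estimator misses by a given distance. The errors may be arbitrarily nonstationary, with $\mathcal L_q$ physical dependence measure ($q\ge2$) bounded by any nonincreasing summable sequence. For bounded jumps whose locations have been bracketed and whose levels are roughly known, our upper and lower bounds agree at every distance up to a fixed fraction of the bracket length, up to constant factors in the distance and the probability. One linear-time estimator, given a bound on the sum of the sequence, attains all these bounds.

Three consequences concern $r$ well separated change points. First, under geometric dependence the minimax uniform rate for fixed jumps is $\log r$. This improves the rate $r^{1/(q-1)}\log n$ that Cai and Zhou (2026) present as nearly optimal. Second, we characterize the dependence bounds under which $\log r$ and, for $q>2$, $r^{1/(q-1)}$ are attainable. Third, for $q>2$ we give dependence bounds, varying with $r$, under which stationary errors permit the rate $\log r$ while nonstationary errors force a power of $r$.

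## 1 Introduction

When a long time series contains many structural changes, the accuracy of a segmentation is decided by its worst estimate. That estimate reflects a rare behaviour of the noise, so a limiting distribution says little about it. What matters is the tail of the localization error.

Consider the model

$$X_i=\beta_l+\varepsilon_i,\qquad k_l<i\le k_{l+1},\quad 0\le l\le r,\tag{1.1}$$

with $0=k_0<k_1<\dots<k_{r+1}=n$, jumps $\Delta_l=\beta_l-\beta_{l-1}$, and centered errors whose generating mechanism may vary arbitrarily with $i$. Under $q\ge4$ moments and geometrically decaying physical dependence, Theorem 4.3 of Cai and Zhou (2026) states that their refined CUSUM estimators satisfy

$$\max_l\Delta_l^2|\widetilde k_l-k_l|=\mathcal O_p\Big(\max\Big\{\Big(\sum_l|\Delta_l|^{q-2}\Big)^{1/(q-1)},1\Big\}\log n\Big).\tag{1.2}$$

For fixed jumps they describe this rate as unimprovable up to logarithms, citing an example of Wu and Zhou (2024). The latter authors note that their notion of optimality is not the minimax one. We ask how far (1.2) can be improved by an arbitrary estimator.

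The related literature falls into three groups. The first concerns independent sub-Gaussian errors. There the optimal uniform error for jumps of size $\Delta$ is $\Delta^{-2}\log r$ (Verzelen et al., 2023; see also Wang et al., 2020). The survey of Cho and Kirch (2021) points out the lack of corresponding lower bounds for more general errors.

The second group gives upper bounds under weaker assumptions. Cho and Kirch (2022) allow heavy tails and dependence. Cho and Li (2026) use truncation for a single change in an independent heavy-tailed regression. Cai, Xu and Zhou (2026) obtain the rate $\Delta^{-2}(\log n)^{1+c}$ for distributional changes under geometric physical dependence. They require a constant marginal distribution between changes, which (1.1) does not.

The third group concerns deviations of averages. Liu et al. (2013) and Wu and Wu (2016) prove Nagaev inequalities under physical dependence. We borrow their dyadic approximation by finitely dependent variables, and the boundary exponent $1/2-1/q$ below already occurs in their work. Voting over blocks is the median-of-means idea of Nemirovsky and Yudin (1983); see Lovas and Tukora (2026) for mixing sequences.

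We are not aware of an earlier determination of the minimax localization error under physical dependence. We obtain its whole tail, with no regularity of the dependence bound beyond monotonicity and summability. The answer combines three ways in which noise can imitate a displaced change: a Gaussian fluctuation, a run of rare level shifts next to the change, and one rare shift at any of the dyadic distances from it. The contribution of the last disappears under stationarity.

Section 2 introduces the estimator, and Section 3 gives the matching bounds. Section 4 derives uniform rates. All proofs are in the Supplementary Materials at the end.

## 2 Methodology

### 2.1 Preliminary

Write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Following Wu (2005), let $\varepsilon_i=\mathcal G_i(\dots,e_{i-1},e_i)$, $i\in\mathbb Z$, with i.i.d. innovations $e_i$. For a function $f$ of the innovations, $f^{(j)}$ is its value after $e_j$ is replaced by an independent copy. The dependence measure is

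$$\delta_{k,q}=\sup_i\|\varepsilon_i-\varepsilon_i^{(i-k)}\|_q .$$

We call the errors *stationary* if $\mathcal G_i$ does not depend on $i$. The procedures below are given a number $\sigma\ge\sum_k\delta_{k,q}$. The *blocks* of length $b$ are the intervals $B_t=((t-1)b,tb]$.

### 2.2 The block voting procedure

A *pilot* consists of windows $(s_l,s_l']$ and level estimates $\widehat\beta_l^-,\widehat\beta_l^+$, for $1\le l\le\widehat r$. It may depend on the data in any way. Let $\mathcal E_D$ be the event that $\widehat r=r$ and, for every $l$,

$$k_{l-1}\le s_l\le k_l\le s_l'\le k_{l+1},\qquad s_l'-s_l\le D,\qquad \max\{|\widehat\beta_l^--\beta_{l-1}|,|\widehat\beta_l^+-\beta_l|\}\le|\Delta_l|/5.$$

**Algorithm 1 (block voting).** For each $l$:

1. Let $b$ be the smallest power of two that is at least $2000\sigma^2/(\widehat\beta_l^+-\widehat\beta_l^-)^2$.
2. Let $B_{t_0+1},\dots,B_{t_1}$ be the blocks contained in $(s_l,s'_l]$. If there are none, return $\check k_l=s_l$.
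3. Give $B_t$ the vote $+1$ if its sample mean is closer to $\widehat\beta_l^+$ than to $\widehat\beta_l^-$, and $-1$ otherwise.
4. Return $\check k_l=bu$, where $u\in[t_0,t_1]$ minimizes the sum of the votes of $B_{t_0+1},\dots,B_u$.

For disjoint windows the cost is $\mathcal O(n)$. The numerical constants have not been optimized.

### 2.3 A median pilot

Suppose that lower bounds $d$ on the segment lengths and $\underline\Delta$ on the jump sizes are available. Put $b=\lceil1000\sigma^2/\underline\Delta^2\rceil$ and $H=b\lfloor d/(20b)\rfloor$. If $H=0$, output nothing. Otherwise let $M_u$ be the median of the block means in $((u-1)H,uH]$.

Scan $u=3,\dots,\lfloor n/H\rfloor-2$. Whenever $|M_{u+1}-M_{u-1}|>\underline\Delta/2$, output the window $((u-2)H,(u+1)H]$ with levels $M_{u-2}$ and $M_{u+2}$, and resume at $u+3$.

## 3 Theoretical results

We use the following assumptions.

- **(B1)** (Temporal dependence) For some $q\ge2$, the errors are centered, belong to $\mathcal L_q$, and satisfy $\delta_{k,q}\le\psi_k$, where $1=\psi_0\ge\psi_1\ge\dots\ge0$ and $\sum_k\psi_k\le\sigma$.
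- **(B2)** (Bounded jumps) $0<|\Delta_l|\le1$ for all $l$.
- **(B3)** (Separation) All segments have length at least $d$, and $|\Delta_l|\ge\underline\Delta$ for some $\underline\Delta\in(0,1]$.

After the data are divided by a constant, the model of Cai and Zhou (2026) satisfies (B1) and (B2) with $\psi_k=\chi^k$ for some $\chi<1$. In this section and its proofs, the positive constants $c,C$ depend only on $q$ and $\sigma$. In particular, $\psi$ may vary with $n$.

For real $m>0$ and $v>0$, let

$$V_m=\Big(\sum_{k\ge m}\psi_k^2\Big)^{1/2},\qquad U_m=\Big(\sum_{k\ge m}\psi_k^q\Big)^{1/q},\qquad \Lambda(v)=\frac{v^q}{\log^{q/2}(e+1/v)},$$

with $\Lambda(0)=0$. For $0<x\le1$, define

$$\begin{aligned}
\kappa(m,x)&=\min\{e^{-1},\ \Lambda(V_m/x)+(U_m/x)^q\},\\
p(h,x)&=\max\Big\{e^{-hx^2},\ \max_{j\ge0}\kappa(2^{-j}h,x)^{2^j}\Big\},\\
p_D(h,x)&=p(h,x)+\sum_{j\ge1:\ 2^jh\le D}\kappa(2^jh,x).
\end{aligned}$$

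These functions are nonincreasing in their first argument. Lemma A.3 shows that the noise can shift its level by $x$ for $m$ consecutive times with probability of order $\kappa(m,x)$.

**Theorem 3.1.** *Assume (B1) and (B2). For any pilot, any $l$ and all integers $h,D\ge1$, Algorithm 1 has the following properties.*

*(a)* $\ \mathbb P(\mathcal E_D,\ |\check k_l-k_l|>Ch)\le C\,p_D(h,|\Delta_l|)$.

*(b) If the errors are stationary, $p_D$ can be replaced by $p$.*

**Theorem 3.2.** *Fix $q$ and $\psi$ as in (B1), and levels $\beta_0,\dots,\beta_r$ satisfying (B2). Let $D,h_1,\dots,h_r$ be integers with $n\ge(2r+1)D$ and $1\le h_l\le D/4$. For every estimator $(\widehat k_1,\dots,\widehat k_r)$, there are locations $k_l\in[(2l-1)D,2lD]$ and errors satisfying (B1) such that*

$$\mathbb P\big(|\widehat k_l-k_l|<ch_l\text{ for all }l\big)\le\exp\Big(-c\sum_{l=1}^r\min\{1,p_D(h_l,|\Delta_l|)\}\Big).$$

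In Theorem 3.2 the windows and levels are known, so there is a deterministic pilot with $\mathbb P(\mathcal E_D)=1$. The two theorems therefore match. Up to constant factors, radii $h_1,\dots,h_r$ can be achieved simultaneously with error probability $\alpha$ if and only if $\sum_lp_D(h_l,|\Delta_l|)\lesssim\alpha$. This holds for every $\alpha$ below a fixed constant, and Algorithm 1 uses neither the radii nor $\alpha$.

The errors in Theorem 3.2 are Gaussian white noise plus an independent process bounded by one. They thus satisfy the nondegeneracy condition of Cai and Zhou (2026), and the lower bound does not rely on heavy marginal tails. Their law depends on the change point locations, as arbitrary nonstationarity permits.

**Proposition 3.3.** *Under (B1)–(B3), the median pilot satisfies $\mathbb P(\mathcal E_d^c)\le C(n/d)\,p(cd,\underline\Delta)$.*

## 4 Uniform localization rates

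Fix jumps $\Delta_1,\dots,\Delta_r$ satisfying (B2), put $\underline\Delta=\min_l|\Delta_l|$, and suppose that $r\ge1$ and $n\ge(2r+1)d$. All these quantities may vary with $n$. Let $\mathcal P$ be the class of models with these jumps that satisfy (B1) and (B3). The loss is

$$L=\max_l\Delta_l^2|\widehat k_l-k_l|,$$

with $L=\infty$ if $\widehat r\ne r$.

A rate $\rho$ is *attainable* if some estimator has $L=\mathcal O_p(\rho)$ uniformly over $\mathcal P$. It is the *minimax rate* if, in addition, $\liminf\inf_{\widehat k}\sup_{\mathcal P}\mathbb P(L\ge c\rho)>0$ for some $c>0$. Every upper bound below is attained by Algorithm 1 with the median pilot. In Theorems 4.1–4.3, $\psi$ is fixed and constants may depend on it.

**Theorem 4.1.** *Suppose that $\psi_k=\mathcal O(\chi^k)$ for some $\chi<1$, and that $\underline\Delta^2d/\log(en/d)\to\infty$. The minimax rate is $\log(er)$, for every $q\ge2$.*

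Assumptions (A2) and (A4) of Cai and Zhou (2026) imply $\underline\Delta^2d\gtrsim n^{1/2}$, so the separation condition holds in their setting. The polynomial factor in (1.2) can therefore be removed, and $\log n$ can be reduced to $\log(er)$.

**Theorem 4.2.** *Let $q>2$ and $\psi_k=(k+1)^{-1-a}$ with $a>0$, and suppose that $\underline\Delta^2d/(n/d)^{2/q}\to\infty$. The minimax rate is the smallest $\rho\ge\log(er)$ such that*

$$\sum_{l=1}^r\frac{|\Delta_l|^{2aq}}{\log^{q/2}(e\rho/\Delta_l^2)}\le\rho^{q/2+aq}.\tag{4.1}$$

*For jumps bounded away from zero, $\rho\asymp\{r^{2/q}/\log(er)\}^{1/(1+2a)}$.*

At $a=1/2-1/q$ we have $2aq=q-2$ and $q/2+aq=q-1$. Up to logarithms, (1.2) is thus the minimax rate for the much larger class $\delta_{k,q}\lesssim k^{-3/2+1/q}$, including its dependence on the individual jumps. The next theorem gives the exact dependence condition behind each rate.

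**Theorem 4.3.** *Let $|\Delta_l|=1$, $d=d_r\ge r$ and $n=(2r+1)d$, and let $r\to\infty$ through all integers. For any $\psi$ as in (B1):*

*(a) The rate $\log r$ is attainable if and only if $\psi_k=\mathcal O(\chi^k)$ for some $\chi<1$.*

*(b) For $q>2$, the rate $r^{1/(q-1)}$ is attainable if and only if $\psi_k=\mathcal O(k^{-3/2+1/q}\sqrt{\log k})$.*

For geometric and polynomial decay, the sum in $p_D$ does not affect the rate. In general it can make nonstationarity very costly.

**Theorem 4.4.** *Let $q>2$ and $M\to\infty$. Take $\psi_k=1/M$ for $1\le k\le M$ and $\psi_k=0$ for $k>M$, so that $\sigma=2$. Let $|\Delta_l|=1$, $r=\lfloor(M\log M)^{q/2}/\sqrt{\log M}\rfloor$, $d\ge r$ and $n=(2r+1)d$.*

*(a) Uniformly over the models in $\mathcal P$ with stationary errors, Algorithm 1 has $L=\mathcal O_p(\log r)$.*

*(b) For every $\gamma<2/q$, $\ \inf_{\widehat k}\sup_{\mathcal P}\mathbb P(L\ge r^\gamma)\to1$.*

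**Remark 1.** The bound (1.2) itself needs a further restriction on adjacent spacings. The estimator $\widetilde k_1$ maximizes $|C_k|$ over $m\le k\le\widehat k_2-m$, where $C_k=k\bar X-\sum_{i\le k}X_i$ and $\bar X$ is the mean of the first $\widehat k_2$ observations. Take i.i.d. $N(0,1)$ errors and the mean $\mathbf 1_{(k_1,k_2]}$, with $k_1=\lfloor n/2\rfloor$, $k_2-k_1=\lfloor n^{0.95}\rfloor$ and $m\asymp n^{1/3}$. Their Assumptions (A1)–(A4) hold with $q=8$.

Suppose that $\widehat k_2-k_2=o_p(n^{0.95})$, as their Theorem 3.1 asserts. Then $\bar X=\{2+o_p(1)\}n^{-0.05}$, and with probability tending to one $C_k>0$ for $|k-k_1|\le n^{0.09}$. The drift of $C_k-C_{k_1}$ is negative on both sides of $k_1$, so its maximum over $|k-k_1|\le n^{0.08}$ is $\mathcal O_p(n^{0.04})$. On $[k_1-n^{0.09},k_1]$ the drift is only $\mathcal O_p(n^{0.04})$. The maximum there, divided by $n^{0.045}$, converges in law to the maximum of a Brownian motion on $[0,1]$. Hence $\mathbb P(|\widetilde k_1-k_1|>n^{0.08})\to1$. Our results need no balance between spacings.

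## 5 Concluding remark

Under geometric physical dependence, two moments suffice for the Gaussian uniform localization rate, however nonstationary the errors are. The factor $r^{1/(q-1)}$ becomes unavoidable only when the dependence bound decays about as slowly as $k^{-3/2+1/q}$. We have not determined sharp constants, treated nonmonotone or nonsummable bounds, or adapted to an unknown $\sigma$. For stationary errors we have proved only an upper bound.

## Supplementary Materials

### A Three lemmas

We use three standard facts about a function $f$ of independent variables (Boucheron et al., 2013, Chapters 3 and 4). For $G>0$, write $\operatorname{Ent}G=\mathbb E(G\log G)-\mathbb EG\log\mathbb EG$.

- The Efron–Stein inequality: $\operatorname{Var}f\le\frac12\sum_i\|f-f^{(i)}\|_2^2$.
- Entropy duality: $\operatorname{Ent}G\ge\mathbb E(GT)-\mathbb EG\log\mathbb Ee^T$.
- Subadditivity of entropy, followed by Jensen's inequality: $\operatorname{Ent}G\le\frac12\sum_i\mathbb E\{(G-G^{(i)})\log(G/G^{(i)})\}$.

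**Lemma A.1.** *Let $f\in\mathcal L_q$, $q\ge2$, be a function of countably many independent variables. Put $V^2=\sum_i\|f-f^{(i)}\|_q^2$ and $U^q=\sum_i\|f-f^{(i)}\|_q^q$. Then*

$$\mathbb P(|f-\mathbb Ef|>1)\le C_q\{\Lambda(V)+U^q\}.$$

*Proof.* Conditioning on finitely many variables decreases $V$ and $U$. By martingale convergence we may therefore assume that there are finitely many. We may also assume $0<V\le e^{-3}$, since otherwise the claim is trivial. Put

$$\ell=\log(1/V),\qquad F=\min\{1,(2|f-\mathbb Ef|-1)_+\},\qquad \mu=\mathbb EF^q.$$

It suffices to bound $\mu$. If $\mu\le V^{q+1}$, then $\mu\le C\Lambda(V)$. Assume therefore that $\mu>V^{q+1}$.

By Efron–Stein, $\mathbb P(F>0)\le2V^2$. Apply duality with $G=F^q+\mu$ and $T=\ell\mathbf 1(F>0)$. Since $\mathbb Ee^T\le1+2V\le2$,

$$\operatorname{Ent}G\ge\mu\ell-2\mu\log2\ge\mu\ell/2.$$

For $0\le v\le u\le1$,

$$(u^q-v^q)\log\frac{u^q+\mu}{v^q+\mu}\le2q^2u^{q-2}(u-v)^2+2^q(u-v)^q\log(1+1/\mu).$$

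Indeed, if $v\ge u/2>0$, the two factors on the left are at most $qu^{q-1}(u-v)$ and $2q(u-v)/u$. If $v<u/2$, they are at most $2^q(u-v)^q$ and $\log(1+1/\mu)$.

Now $|F-F^{(i)}|\le2|f-f^{(i)}|$ and $\log(1+1/\mu)\le(q+2)\ell$. Subadditivity and Hölder's inequality give

$$\mu\ell\le C\mu^{1-2/q}V^2+C\ell U^q.$$

Hence $\mu\le C(V^2/\ell)^{q/2}$ or $\mu\le CU^q$. ∎

**Lemma A.2.** *Assume (B1), $0<x\le1$ and $1000\le bx^2/\sigma^2\le12000$. Call a block bad if the mean of its errors exceeds $x/5$ in absolute value. Among any $N$ consecutive blocks,*

$$\mathbb P(\text{at least }N/8\text{ are bad})\le C\,p(cNb,x).$$

*Proof.* Fix $j_0$ with $\sum_{j\ge j_0}2^{-j/8}\le10^{-4}$, and let $K\ge3200q$ be a large constant. If $N<K2^{j_0}$, then $Nbx^2\le C$ and the claim is trivial. Otherwise let $J\ge j_0$ be the largest integer with $K2^J\le N$, and put $h=2^Jb>Nb/(2K)$. It suffices to prove the bound $Cp(h,x)$.

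*Step 1: decomposition.* Number the blocks $1,\dots,N$, and let $Y_t$ be the error mean of $B_t$ divided by $x$. Let $\mathcal H_{t,j}$ be generated by the innovations in $B_{t-2^j}\cup\dots\cup B_t$, and put $Y_{t,j}=\mathbb E(Y_t\mid\mathcal H_{t,j})$. Set $v_j=V_{2^jb}/x$. Since $V_m^2\le\sigma\psi_m\le\sigma^2/m$ for integer $m$, we have $v_j\le2^{-j/2}$, and so $\sum_{j\ge j_0}v_j^{1/4}\le10^{-4}$.

Resampling the $k$-th innovation before $B_{t-2^j}$ changes $Y_t$ by at most $\psi_{2^jb+k}/x$ in $\mathcal L_q$. Efron–Stein, applied conditionally, gives $\|Y_t-Y_{t,j}\|_2\le v_j$. Define

$$W_{t,j}=|Y_{t,j+1}-Y_{t,j}|\quad(j_0\le j<J),\qquad W_{t,J}^2=\sum_i\big\{\mathbb E(|Y_t-Y_t^{(i)}|^q\mid\mathcal H_{t,J})\big\}^{2/q},$$

where $i$ ranges over the times before $B_{t-2^J}$. Minkowski's inequality gives $\|W_{t,J}\|_q\le v_J$. Thus every $W_{t,j}$ is $\mathcal H_{t,j+1}$-measurable and has mean at most $v_j$.

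Call $t$ *regular* if $W_{t,j}\le v_j^{1/4}$ for all $j_0\le j\le J$. For regular $t$ we have $|Y_{t,J}-Y_{t,j_0}|\le1/60$. A bad index $t$ therefore satisfies one of the following:

1. $t$ is irregular;
2. $|Y_{t,j_0}|>1/6$;
3. $t$ is regular and $|Y_t-Y_{t,J}|>1/60$.

We show that, outside probability $Cp(h,x)$, these cases occur fewer than $N/16$, $N/32$ and $N/32$ times respectively.

*Step 2: irregular indices.* Levels with $v_j=0$ contribute nothing and are omitted. At level $j$, cut $\{1,\dots,N\}$ into at most $2N/2^j$ intervals of length at most $2^j$, called cells. A cell $I$ is *exceptional* if $\sum_{t\in I}W_{t,j}>2^j\sqrt{v_j}$. This event has probability at most $\sqrt{v_j}$. It is determined by the innovations in an interval $\widetilde I\supset I$ of $3\cdot2^j$ blocks.

A nonexceptional cell contains at most $2^jv_j^{1/4}$ indices with $W_{t,j}>v_j^{1/4}$. Hence fewer than $N/32$ irregular indices lie outside all exceptional cells.

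Call a family of cells, of any levels, *separated* if their intervals $\widetilde I$ are disjoint. Let $S$ be the maximum of $\sum2^{j(I)}$ over separated families of exceptional cells, where $j(I)$ is the level of $I$. Select exceptional cells greedily, from the highest level down, keeping the family separated. Every exceptional cell lies in the threefold enlargement of a selected $\widetilde I$, as in Vitali's covering lemma. The exceptional cells thus cover at most $9S$ indices.

Let $\lambda=\min_j2^{-j-2}\log(1/v_j)$, so that $e^{\lambda2^j}-1\le\lambda2^jv_j^{-1/4}$. Expanding the product over a maximizing family shows that

$$e^{\lambda S}\le\sum_{\mathcal A\text{ separated}}\ \prod_{I\in\mathcal A}(e^{\lambda2^{j(I)}}-1)\mathbf 1(I\text{ is exceptional}).$$

The events within a separated family are independent. Therefore

$$\mathbb Ee^{\lambda S}\le\prod_I\big(1+\lambda2^{j(I)}v_{j(I)}^{1/4}\big)\le e^{N\lambda/5000}.$$

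Markov's inequality and $N\ge3200q\,2^J$ yield

$$\mathbb P(9S\ge N/32)\le e^{-N\lambda/400}\le\max_j\,(v_j^{2q})^{2^{J-j}}\le p(h,x).$$

The last step uses $v_j^{2q}\le\kappa(2^jb,x)$, which holds because $v_j\le1/2$.

*Step 3: the base level.* With $\psi_k=0$ for $k<0$, Efron–Stein gives

$$\operatorname{Var}\Big(\sum_{i\in B_t}\varepsilon_i\Big)\le\tfrac12\sum_u\Big(\sum_{i\in B_t}\psi_{i-u}\Big)^2\le b\sigma^2/2.$$

Hence $\mathbb EY_{t,j_0}^2\le1/2000$, and case 2 has probability less than $1/50$. The variables $Y_{t,j_0}$ are independent within each residue class modulo $2^{j_0}+1$. By Hölder's inequality over these classes and Hoeffding's lemma, case 2 occurs at least $N/32$ times with probability at most $e^{-c'N}$, for an absolute constant $c'$. Since $hx^2\le12000\sigma^2N/K$, this is at most $e^{-hx^2}$ when $K$ is large.

*Step 4: the remainder.* Apply Lemma A.1 to $60Y_t$, conditionally on $\mathcal H_{t,J}$. On the $\mathcal H_{t,J}$-measurable event $\{W_{t,J}\le v_J^{1/4}\}$,

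$$\Lambda(60W_{t,J})\le C\,W_{t,J}^q/\log^{q/2}(e+1/v_J).$$

Taking expectations, case 3 has probability at most $C\{\Lambda(v_J)+(U_h/x)^q\}$, and hence at most $C\kappa(h,x)$. By Markov's inequality, it occurs at least $N/32$ times with probability at most $32C\kappa(h,x)$. ∎

**Lemma A.3.** *There is $c_0\in(0,1)$, depending only on $q$, with the following property. Let $m\ge1$ be an integer, $0<x\le1$ and $0\le s\le c_0\kappa(m,x)$. Then there is a symmetrically distributed function $Z\in[-1,1]$ of i.i.d. standard normal variables $\zeta_0,\zeta_1,\dots$ such that*

$$\mathbb P(Z=1)\ge s,\qquad\mathbb P(Z\ne0)\le Cs,\qquad x\|Z-Z^{(i)}\|_q\le\psi_{m+i}\quad(i\ge0).$$

*Proof.* Assume $s>0$, and put $v=V_m/x$.

Suppose first that $(U_m/x)^q\ge\Lambda(v)$. Choose $z_i$ with $\mathbb P(\zeta_i>z_i)=s_i:=2s\psi_{m+i}^q/U_m^q$, and let

$$Z=\mathbf 1(\zeta_i>z_i\text{ for some }i)-\mathbf 1(\zeta_i<-z_i\text{ for some }i).$$

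Then $\mathbb P(Z=1)\ge2s(1-4s)\ge s$ and $\mathbb P(Z\ne0)\le4s$. Also $\|Z-Z^{(i)}\|_q^q\le2^{q+2}s_i\le(\psi_{m+i}/x)^q$ when $c_0$ is small.

Otherwise let $G=\sum_i\psi_{m+i}\zeta_i/V_m$, which is standard normal. Choose $z\ge1$ with $\mathbb P(G>z+1/z)=s$. Then $z^2\le2\log(1/s)$, and Mills' ratio gives $\mathbb P(|G|>z)\le Cs$. Let $Z=\phi(G)$, where $\phi$ is odd and $\phi(u)=\min\{1,z(u-z)_+\}$ for $u\ge0$.

To bound $Z-Z^{(i)}$ we use the rotation argument of Maurey and Pisier (Pisier, 1986). Let $G_\theta$ be $G$ with $\zeta_i$ replaced by $\zeta_i\cos\theta+\zeta_i'\sin\theta$. Its derivative in $\theta$ is $N(0,\psi_{m+i}^2/V_m^2)$ and independent of $G_\theta$. Integrating over $[0,\pi/2]$ gives

$$\|Z-Z^{(i)}\|_q\le C\frac{\psi_{m+i}}{V_m}\|\phi'(G)\|_q\le C\frac{\psi_{m+i}}{V_m}\{s\log^{q/2}(1/s)\}^{1/q}.$$

With $w=\min(v,1)$, we have $s\le c_1\Lambda(w)$, where $c_1=Cc_0$. The function $s\log^{q/2}(1/s)$ increases near zero, and $\log\{1/\Lambda(w)\}\le C\log(e+1/w)$. Hence

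$$s\log^{q/2}(1/s)\le c_1\{C+\log(1/c_1)\}^{q/2}w^q.$$

For small $c_0$ this gives the required bound. ∎

### B Proofs for Section 3

**Proof of Theorem 3.1.** Put $x=|\Delta_l|$. We may assume $hx^2\ge1$, since otherwise $p(h,x)\ge e^{-1}$. On $\mathcal E_D$, the estimated jump has the correct sign and size between $0.6x$ and $1.4x$. Thus $b$ is one of at most four deterministic values, all admissible in Lemma A.2. By a union bound we may fix $b$.

The midpoint of $\widehat\beta_l^\pm$ is at distance at least $0.3x$ from both true levels. A block in the window that lies on one side of $k_l$ therefore votes correctly unless it is bad.

Let $N_0=\lceil Kh/b\rceil$, where $K\ge2$ is large enough that Lemma A.2 gives the bound $Cp(2^jh,x)$ for $2^jN_0$ blocks. Note that $(N_0+1)b\le Ch$. A window containing no block is shorter than $2b$, so it cannot produce an error exceeding $(N_0+1)b$.

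Suppose that $\check k_l-k_l>(N_0+1)b$, and compare the minimizer with the candidate $\lceil k_l/b\rceil$. For some $N\ge N_0$ with $Nb\le D$, at least half of the first $N$ blocks to the right of $k_l$ are then bad. An error to the left is symmetric.

(a) Let $j\ge0$ be minimal with $2^jN_0\ge N$. At least a quarter of the first $2^jN_0$ blocks are bad, and either $j=0$ or $2^jh\le D$. By Lemma A.2, the error probability is at most $C\sum_jp(2^jh,x)$, summed over these $j$. By definition,

$$p(2u,x)=\max\{p(u,x)^2,\kappa(2u,x)\}\le e^{-1}p(u,x)+\kappa(2u,x)\qquad(ux^2\ge1).$$

Summing this inequality gives $\sum_jp(2^jh,x)\le p_D(h,x)/(1-e^{-1})$.

(b) Group the blocks to the right of $k_l$ into runs of $N_0$. Let $\eta_u$ indicate that at least one eighth of the blocks in the $u$-th run are bad. With $T=\lceil N/N_0\rceil$, at least a quarter of the blocks in the first $T$ runs are bad, so $T^{-1}\sum_{u\le T}\eta_u\ge1/8$.

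For a stationary nonnegative sequence, the maximal ergodic inequality states that $\mathbb P(\sup_TT^{-1}\sum_{u\le T}\eta_u>y)\le\mathbb E\eta_1/y$. Take $y=1/9$, and use $\mathbb E\eta_1\le Cp(h,x)$ from Lemma A.2. ∎

**Proof of Theorem 3.2.** Let each innovation consist of independent standard normal coordinates, one of which is $\xi_i$. Such a vector can be encoded by a single real variable. Put $\sigma_0=1/\|\xi_0-\xi_0'\|_q$.

Start from the errors $\sigma_0\xi_i$. An *excursion* on an interval $(u,u']$ of length at most $m$ adds $\Delta_lZ$ to all errors in that interval. Here $Z$ comes from Lemma A.3 with $x=|\Delta_l|$, and its argument $\zeta_j$ is a coordinate of $e_{u-j}$ reserved for this excursion. The lag from $e_{u-j}$ to any point of the interval lies between $1$ and $m+j$. Since $\psi$ is nonincreasing, excursions on disjoint intervals preserve (B1). They are mutually independent.

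We put independent priors on the location and the noise law in the windows $((2l-1)D,2lD]$. Data outside the windows are uninformative, and the posterior factorizes. The best probability of simultaneous success is therefore $\prod_l(1-R_l)$, where $R_l$ is the Bayes probability of an error of at least $ch_l$ in window $l$.

It suffices to find a prior with $R_l\ge c'\min\{1,p_D(h_l,|\Delta_l|)\}$. Drop the index $l$, translate the window to $(0,D]$, and put $x=|\Delta|$ and $w=\lceil2ch\rceil$. We give one prior for each of the three terms of $p_D$, and use the best of them.

*The Gaussian term.* Use no excursions, and let $k$ be uniform on $\{0,w\}$. Since $wx^2\le2chx^2+1$, for small $c$ we have

$$R\ge\mathbb P\big(\xi_0>x\sqrt w/(2\sigma_0)\big)\ge c'e^{-hx^2}.$$

*A run of excursions.* Fix $\nu=2^j$, and put $m=\lceil h/\nu\rceil$ and $\kappa=\kappa(m,x)=\kappa(h/\nu,x)$. Again let $k$ be uniform on $\{0,w\}$. If $k=0$, use no excursions. If $k=w$, tile $(0,w]$ by $\nu'=\lceil w/m\rceil\le\lceil2c\nu\rceil$ excursions with $s=c_0\kappa$.

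When all these excursions equal one, the data have exactly their law under $k=0$. Hence $R\ge(c_0\kappa)^{\nu'}/2$. If $\nu'=1$, this is at least $c_0\kappa^\nu/2$. Otherwise $\nu'\le4c\nu$. Since $\kappa\le e^{-1}$ implies $c_0\kappa\ge\kappa^{1+\log(1/c_0)}$, we get $R\ge\kappa^\nu/2$ for small $c$.

*One distant excursion.* Let $J\ge2$ be maximal with $2^Jh\le D$. Put $t_j=2^jh$ for $0\le j\le J-2$, and let $S=\sum_{j=0}^{J-2}\kappa(t_j,x)$. By monotonicity, the sum in $p_D$ is at most $2S$.

Let $k$ be uniform on $\{0,\dots,D\}$. Given $k$, place excursions $Z_j^+$ on $(k+t_j,k+2t_j]$ and $Z_j^-$ on $(k-2t_j,k-t_j]$, both restricted to the window. Give both the law from Lemma A.3 with $m=t_j$ and $s_j=c_2\kappa(t_j,x)/\max(1,S)$. Choose $c_2\le c_0$ so small that the probabilities $\mathbb P(Z_j^\pm\ne0)$ sum to at most $1/2$.

Let $A_j^+$ be the event that $Z_j^+=-1$ and all other excursions vanish. Let $A_j^-$ be the event that $Z_j^-=1$ and all others vanish. These events are disjoint, and $\mathbb P(A_j^+)=\mathbb P(A_j^-)\ge s_j/2$. Location $k$ with $A_j^+$, and location $k+2t_j$ with $A_j^-$, both produce the observations

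$$\beta_{l-1}+\Delta\mathbf 1(k<i\le k+t_j)+\Delta\mathbf 1(i>k+2t_j)+\sigma_0\xi_i .$$

Their conditional error probabilities therefore sum to at least one. Since $2t_j\le D/2$,

$$R\ge\frac1{D+1}\sum_j\sum_{k=0}^{D-2t_j}\frac{s_j}2\ge\frac{c_2}4\min(1,S).\qquad∎$$

**Proof of Proposition 3.3.** If $d<20b$, the bound is trivial. Otherwise $d/40\le H\le d/20$. Apply Lemma A.2 with $x=\underline\Delta$ to each of the at most $40n/d$ intervals of length $H$. Outside the stated probability, every $M_u$ computed within a single segment is within $\underline\Delta/5$ of the level of that segment.

On this event, the threshold can be exceeded at $u$ only if some $k_l$ lies strictly between $(u-2)H$ and $(u+1)H$. It is exceeded whenever $k_l\in((u-1)H,uH]$. Each change is thus reported exactly once. Since $d\ge20H$, the intervals defining $M_{u-2}$ and $M_{u+2}$ lie in the two adjacent segments. Hence $\mathcal E_d$ holds. ∎

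### C Proofs for Section 4

Throughout, Theorems 3.1 and 3.2 are applied with $D=d$.

**Proof of Theorem 4.1.** If $mx^2\ge1$, then $\kappa(m,x)\le\min\{e^{-1},Cm^{q/2}\chi^{qm}\}\le e^{-cm}$. If $mx^2<1$, then $\kappa(m,x)\le e^{-mx^2}$. Thus $\kappa(m,x)\le e^{-cmx^2}$ in all cases, and

$$p_d(h,x)\le Ce^{-chx^2}\qquad(hx^2\ge1).$$

By Proposition 3.3, the pilot succeeds with probability tending to one. Theorem 3.1 with $h_l=\lceil t\log(er)/\Delta_l^2\rceil$, $t\ge1$, gives

$$\mathbb P\big(\mathcal E_d,\ L>Ct\log(er)\big)\le Cr(er)^{-ct}.$$

For the lower bound, take $h_l=\lceil\log(er)/(2\Delta_l^2)\rceil$, which is eventually at most $d/4$. Then $\sum_le^{-h_l\Delta_l^2}\ge c\sqrt r$, and Theorem 3.2 applies. ∎

**Proof of Theorem 4.2.** Let $mx^2\ge1$. Then $V_m\asymp m^{-1/2-a}$, $U_m\asymp m^{1/q-1-a}$ and $\log(e+x/V_m)\asymp\log(em)$. Since $q>2$,

$$\kappa(m,x)\asymp\kappa^*(m,x):=\frac{x^{2aq}}{(mx^2)^{q/2+aq}\log^{q/2}(em)}\le m^{-aq}.$$

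Together with $\kappa\le e^{-1}$, this gives $\kappa(m,x)\le(em)^{-c}$.

Let $hx^2\ge1$, and fix a large constant $\nu_0$. We bound the terms $\kappa(h/\nu,x)^\nu$ in three ranges.

- For $\nu>hx^2$, they are at most $e^{-hx^2}$.
- For $\nu_0\le\nu\le hx^2$, they are at most $(eh/\nu_0)^{-c\nu_0}\le C\kappa^*(h,x)$, because $\nu\log(eh/\nu)$ increases on $[1,h]$.
- For $\nu\le\min(\nu_0,hx^2)$, they are at most $\kappa(h/\nu,x)\le C\kappa^*(h,x)$.

The sum in $p_d$ is dominated by a geometric series. Consequently

$$p_d(h,x)\asymp p(h,x)\asymp e^{-hx^2}+\kappa^*(h,x).\tag{C.1}$$

In particular, $p(cd,\underline\Delta)\le C(\underline\Delta^2d)^{-q/2}$, so the pilot succeeds with probability tending to one.

Inequality (4.1) says that $\sum_l\kappa^*(\rho/\Delta_l^2,|\Delta_l|)\le1$. Theorem 3.1 with $h_l=\lceil t\rho/\Delta_l^2\rceil$, $t\ge1$, therefore gives

$$\mathbb P(\mathcal E_d,\ L>Ct\rho)\le Cr(er)^{-t}+Ct^{-q/2-aq}.$$

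For the lower bound, take $h_l=\lceil\rho/(2\Delta_l^2)\rceil$. Since $\rho\le C(n/d)^{2/q}$, eventually $h_l\le d/4$. If $\rho=\log(er)$, the Gaussian terms in (C.1) sum to at least $c$. Otherwise (4.1) is an equality, and the terms $\kappa^*$ sum to at least $c$. Theorem 3.2 applies in both cases. The formula for jumps bounded away from zero follows by solving (4.1). ∎

**Proof of Theorem 4.3.** Sufficiency in (a) is Theorem 4.1. Under the condition in (b), for $m\ge1$,

$$V_m\le Cm^{1/q-1}\sqrt{\log(em)},\qquad U_m^q\le Cm^{2-3q/2}\log^{q/2}(em).$$

Hence $\kappa(m,1)\le Cm^{1-q}$. The argument leading to (C.1) gives $p_d(h,1)\le Ch^{1-q}$. Theorem 3.1 and Proposition 3.3 then yield the rate $r^{1/(q-1)}$.

Conversely, suppose that $\rho_r=\log r$ or $\rho_r=r^{1/(q-1)}$ is attainable. For a large constant $T$, put $h=\lceil T\rho_r\rceil$, which is eventually at most $d/4$. For large $r$, some estimator has all errors below $ch$ with probability at least $1/2$ throughout $\mathcal P$. Theorem 3.2 forces $\kappa(h,1)\le C/r$.

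In (a), this gives $\psi_h^q\le U_h^q\le C/r\le Ce^{-h/T}$. In (b), it gives $\Lambda(V_h)\le C/r$, and hence

$$\sqrt h\,\psi_{2h}\le V_h\le Cr^{-1/q}\sqrt{\log r}\le Ch^{1/q-1}\sqrt{\log h}.$$

In both cases $h$ runs through all large integers as $r$ does. Monotonicity of $\psi$ completes the proof. ∎

**Proof of Theorem 4.4.** Put $\kappa_M=(M\log M)^{-q/2}$. For $0<m\le M/2$, we have $V_m\asymp M^{-1/2}$ and $U_m^q\asymp M^{1-q}=o(\kappa_M)$. Thus $\kappa(m,1)\asymp\kappa_M$ on this range, and $\kappa(m,1)\le C\kappa_M$ for every $m>0$.

(a) It follows that $p(h,1)\le e^{-h}+C\kappa_M$, and $r\kappa_M\to0$. Apply Proposition 3.3, and Theorem 3.1(b) with $h=\lceil2\log r\rceil$.

(b) Fix $\epsilon\in(0,1)$ and let $h=\lceil M^{1-\epsilon}\rceil$. For large $M$ we have $h\le d/4$ and $M\le d$. The sum in $p_d(h,1)$ then contains at least $c\epsilon\log M$ terms of order $\kappa_M$. Hence

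$$r\min\{1,p_d(h,1)\}\ge c\epsilon\sqrt{\log M}\to\infty.$$

By Theorem 3.2, the worst-case probability that $L\ge cM^{1-\epsilon}$ tends to one, uniformly over estimators. Since $M=r^{2/q+o(1)}$, the claim follows by taking $\epsilon$ small. ∎
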